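# The Exact Detection Threshold for Partial Conditional Mean Dependence in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to detect that $X$ contributes to the conditional mean of a Hilbert-valued response $Y$ after adjusting for $Z$, when the covariates are functional and the regression map is Lipschitz. The law of $(X,Z)$ is unknown. Its density with respect to a Gaussian reference law with polynomially decaying eigenvalues is bounded above and below, and need not be smooth. For a signal of size $\rho$, the logarithm of the minimax sample size is asymptotic to half the von Neumann entropy of the Gaussian kernel with bandwidth $\rho$. The threshold, including its constant, is the same as when the covariate law is known. For a Wiener reference law for $Z$ and a finite-dimensional $X$, the smallest detectable signal is asymptotic to $\pi/(4\log n)$. We also identify, for every known covariate law, the optimal kernel for a kernel test, and bound how much any other test can improve on it.

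## Keywords

Partial Conditional Mean Dependence, Hilbert Space, Minimax Testing, Rough Design, Optimal Kernel

## 1. Introduction

A covariate $X$ belongs in a mean regression model only if it adds something to the covariates $Z$ that are already there. For a response $Y$ in a Hilbert space, the added contribution is

$$\tau^2=E\|E(Y\mid X,Z)-E(Y\mid Z)\|^2. \tag{1}$$

We ask how small $\tau$ can be while remaining detectable from $n$ observations, and which kernels detect it.

Tian and Zhang [1] proposed a kernel measure for this problem with all three variables in Hilbert spaces, building on [2] and [3]. They left the choice of an optimal kernel open. Their measure subtracts a multiple of a single kernel of $Z$, so it need not vanish when $\tau=0$. Some restriction on the model is unavoidable, as shown by [4]. For scalar responses, [5] and [6] constructed tests from fitted regressions, and [5] obtained the minimax rate in finite dimension under smoothness conditions that include the covariate law. For functional data, [7] and [8] studied conditional independence, and [9] studied kernel significance tests. These works do not give a minimax separation in the distance (1) for functional covariates.

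Two difficulties have to be overcome. The first is the infinite dimension. For the estimation of Lipschitz regression maps, pointwise lower bounds are given in [10], Hermite approximation is studied in [11], minimax bounds are given in [12], and sharp rates under product measures are obtained in [13]. These results do not locate the testing threshold. The second difficulty is the unknown covariate law, which we call the design. A rough dependence of $X$ on $Z$ can combine with the unestimated part of $E(Y\mid Z)$ to imitate an effect of $X$. In finite dimension, a rough design can slow even the rate for a quadratic functional, as [14] proved for the error variance.

Our main result, Theorem 3, gives the exact threshold in the presence of both difficulties. It shows that not knowing the design costs nothing, even in the leading constant. The reason is that real Lipschitz functions of a functional covariate vary much more slowly than Hilbert-valued ones can. The inner product of the regression map at two nearby points is real, so it factors out of kernel averages. The unknown density can then be removed by a deconvolution. This is a spectral counterpart of the product correction in [1] and [2]. To our knowledge, the threshold was not previously available even for a known Gaussian design.

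Section 2 finds the optimal kernel for an arbitrary known design. Section 3 treats the unknown design and states the threshold. Section 4 computes examples, and Section 5 discusses the scope of the results. The proofs are in the **Appendix**.

## 2. Kernel-Based Tests for a Known Design

Let $\mathcal X,\mathcal Y,\mathcal Z$ be real separable Hilbert spaces with $\dim\mathcal Y=\infty$. Put $W=(X,Z)$ and $\mathcal W=\mathcal X\times\mathcal Z$, and let

$$\mathcal M=\{m:\mathcal W\to\mathcal Y:\ \|m(w)\|\le1,\ \|m(w)-m(w')\|\le\|w-w'\|\}.$$

Other Lipschitz constants are handled by rescaling $W$. We observe $n$ independent copies of $(W,Y)$ and always assume

$$E(Y\mid W)=m(W)\ \text{ with } m\in\mathcal M,\qquad E(\|Y\|^2\mid W)\le2. \tag{2}$$

Fix $\alpha\in(0,1/2)$. The *minimax sample size* $n(\rho)$ of a model is the least $n$ for which some test rejects with probability at most $\alpha$ whenever $\tau=0$, and with probability at least $1-\alpha$ whenever $\tau\ge\rho$.

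In this section $W$ has an arbitrary known law $\mu$. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for $L^2$ inner products and norms, and $P$ for conditional expectation given $Z$ under $\mu$. For $r=m-Pm$, put

$$\tau(m)=\|r\|_2,\qquad \psi_m(w,w')=\langle r(w),r(w')\rangle .$$

Call $K\in L^2(\mu\otimes\mu)$ *admissible* if its integral operator is symmetric, is nonnegative definite, and annihilates the functions of $Z$. For such a kernel,

$$T_n(K)=\frac1{n(n-1)}\sum_{i\ne j}K(W_i,W_j)\langle Y_i,Y_j\rangle$$

is an unbiased estimator of $(K,\psi_m)$.

**Lemma 1.** Let $K\neq0$ be admissible and $n\ge2$. The test that rejects when $T_n(K)>4\|K\|_2/(n\sqrt\alpha)$ has level $\alpha$. Its power is at least $1-\alpha$ if $n(K,\psi_m)\ge64\|K\|_2/\alpha$.

It is therefore natural to maximize the worst case of $(K,\psi_m)/\|K\|_2$. Let $\Psi_\rho$ be the closure in $L^2(\mu\otimes\mu)$ of $\{\psi_m:m\in\mathcal M,\ \tau(m)\ge\rho\}$.

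**Theorem 1.** Let $\rho>0$ and suppose that $\Psi_\rho$ is nonempty.

a) The set $\Psi_\rho$ is convex. Its element $K_\rho$ of least norm is admissible, and $h(\rho)=\|K_\rho\|_2$ is positive. The test based on $K_\rho$ has power at least $1-\alpha$ against $\tau\ge\rho$ whenever $n\ge64/(\alpha h(\rho))$.

b) Let $0<\epsilon<1/5$. Let $\mathfrak B$ be a closed ball of radius $L\ge1$ in a subspace of $\mathcal W$ of dimension $p\geq1$, with $E\,\mathrm{dist}(W,\mathfrak B)^2\le\epsilon^2\rho^2$. Then, for a constant $c=c(\alpha,\epsilon)>0$,

$$n\big((1-5\epsilon)\rho\big)\ge\frac{c\,\rho^2}{h(\rho)\sqrt{p\log(2pL/h(\rho))}}. \tag{3}$$

If $E\|W\|^4<\infty$ and the covariance eigenvalues are $O(j^{-a})$ with $a>1$, then $p$ and $L$ can be taken polynomial in $1/\rho$. The factor separating the two bounds is then negligible on the logarithmic scale whenever $1/h(\rho)$ grows faster than every power of $1/\rho$.

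The least-norm problem is analogous to the extremal problem for Gaussian sequence models in [15]. No coordinate symmetry is needed here, because the Hilbert-valued response makes $\Psi_\rho$ convex. The proof of b) combines random projection with Lipschitz extension, a device due to [16].

## 3. Exact Threshold for an Unknown Design

We impose the following conditions.

(C1) The known reference law is $\mu=\mu_X\otimes\mu_Z$. Here $\mu_Z$ is centered Gaussian, and $\mu_X$ is either centered Gaussian with nonzero covariance, or uniform on $\{-1,1\}$ (the binary case).

(C2) The positive covariance eigenvalues of the Gaussian factors, pooled and arranged in decreasing order, satisfy $\lambda_j\asymp j^{-a}$ for some $a>1$.

(C3) The law of $W$ is $f\mu$, where $f$ is unknown and measurable, and $B^{-1}\le f\le B$ for a known $B\ge1$.

Write $n_B(\rho)$ for the minimax sample size under (2) and (C1)-(C3). The quantity $\tau$ is computed under the true law $f\mu$. The case $B=1$ is that of a known design. A pair $(f,m)$ has $\tau=0$ exactly when $m$ agrees almost everywhere with a member $g$ of $\mathcal M$ that depends only on $z$. We call $(f,g)$ a *null pair*.

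For $t>0$, let $N>0$ solve $N(N+1)=t$, and define

$$s(t)=(N+1)\log(N+1)-N\log N,\qquad S(\sigma)=\sum_j s(\lambda_j/\sigma^2). \tag{4}$$

Then $S(\sigma)$ is the entropy of the eigenvalues of the kernel $\exp\{-\|w-w'\|^2/(2\sigma^2)\}$ under the Gaussian part of $\mu$. This is the von Neumann entropy of the kernel, as studied in [17].

### 3.1. Population Quantities

Fix a small bandwidth $\sigma$. Let $\xi_j$ be the standardized Gaussian principal components, and put

$$t_j=\lambda_j/\sigma^2,\quad d_j=s'(t_j),\quad A=\sum_jd_jt_j,\quad S=S(\sigma),\quad \ell=\lceil\log(1/\sigma)\rceil .$$

We use two probability spaces. On $\Omega_1=(\mathcal W,\mu)$, all Gaussian coordinates are called *moving*. On $\Omega_2=(\mathcal X\times\mathcal X\times\mathcal Z,\ \mu_X\otimes\mu_X\otimes\mu_Z)$, only the coordinates of $Z$ are moving. With $\partial_j=\partial/\partial\xi_j$, define on $\Omega_i$

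$$\mathcal L_i=\sum_{j\text{ moving}}d_j(-\partial_j^2+\xi_j\partial_j),\qquad R_i=e^{-\mathcal L_i/A},$$

$$H_i=\sum_{j\text{ moving},\ d_j<A}d_j\{-\partial_j^2+\xi_j\partial_j+t_j(\xi_j^2-1)\}.$$

The operator $R_i$ is an Ornstein-Uhlenbeck smoothing with spectrum in $[0,1]$. The operator $H_i$ involves finitely many coordinates. In those coordinates, $e^{-H_i}$ is a multiple of the Gaussian kernel operator with bandwidth $\sigma$.

Let $\mathcal C$ be the space of continuous functions on $[0,1]$ that vanish on $[0,e^{-1}]$. For $F\in\mathcal C$, let $K_{i,F}$ be the integral kernel of $F(\min\{1,e^{-H_i/A}\})$ in those coordinates. We view $K_{1,F}$ as a function of $(w,w')$ and $K_{2,F}$ as a function of $(z,z')$. In the binary case, $K_{1,F}$ also carries the factor $2\cdot\mathbf 1\{x=x'\}$.

**Lemma 2.** For small $\sigma$, the following statements hold.

a) Each $K_{i,F}$ has rank at most $2e^{S}$.

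b) For some fixed $\delta>0$, the operator $R_1$ has at most $e^{S/4}$ eigenvalues above $e^{-\delta}$.

c) The class of $(\ell/\sigma)$-Lipschitz functions from $\Omega_i$ to $[-1,1]$ contains a $(1/\ell)$-net $\mathcal N_i$ in $L^2$ with $\log|\mathcal N_i|\le e^{o(S)}$.

Fix a continuous $F_0:[0,1]\to[0,1]$ that vanishes on $[0,e^{-\delta}]$ and equals one near $1$. Fix also a dense sequence $F_1,F_2,\dots$ in the unit ball of $\mathcal C$. Let $\mathcal K$ consist of the kernels

$$k(w,w')=\chi(w)K_{1,F}(w,w')\quad(\chi\in\mathcal N_1),\qquad k(w,w')=\chi(x,x',z)K_{2,F}(z,z')\quad(\chi\in\mathcal N_2),$$

with $F\in\{F_1,\dots,F_\ell\}$. Let "clip" denote pointwise projection onto the unit ball of $\mathcal Y$.

**Definition 1.** The *pilot* $u(f,m)$ is the unique fixed point in $L^2(\mu;\mathcal Y)$ of the contraction

$$v\mapsto\mathrm{clip}\big(F_0(R_1)[v+f(m-v)/B]\big). \tag{5}$$

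For $k\in\mathcal K$, a function $g_0\in\mathcal M$ of $z$ alone, and an independent copy $(W',Y')$ of $(W,Y)$, put

$$\Gamma^0_k(f)=E\,k(W,W'),\qquad \Gamma^1_k(f,m;g_0)=\sigma^{-2}E\,k(W,W')\langle Y-g_0(Z),Y'-g_0(Z')\rangle .$$

The next theorem says that no null pair, however rough its density, can imitate these quantities once $\tau$ exceeds $(1+\epsilon)\sigma$.

**Theorem 2.** Assume (C1)-(C3). For each $\epsilon>0$, the following holds for all sufficiently small $\sigma$. Let $(f,m)$ belong to the model, and let $(f_0,g_0)$ and $(\tilde f,\tilde g)$ be null pairs. Suppose that the three pilots lie within $2\sigma^2$ of one another in $L^2(\mu)$, and that for all $k\in\mathcal K$,

$$|\Gamma^0_k(f)-\Gamma^0_k(\tilde f)|\le2\sigma,\qquad|\Gamma^1_k(f,m;g_0)-\Gamma^1_k(\tilde f,\tilde g;g_0)|\le2\sigma .$$

Then $(f,m)$ satisfies $\tau\le(1+\epsilon)\sigma$.

### 3.2. Sample Test

**Definition 2.** Given $\sigma$ and $\epsilon\in(0,1)$, the test has three steps.

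1. Divide the first half of the sample into $\ell^2$ blocks. Starting from zero, iterate (5) once per block, replacing $F_0(R_1)[f(m-v)]$ by its unbiased sample average. Call the result $\hat u$. Choose a null pair $(f_0,g_0)$ with $\|u(f_0,g_0)-\hat u\|_2<\sigma^2$, and reject if there is none.
2. Divide the second half into $\lceil e^{\epsilon S/2}\rceil$ blocks. Estimate each $\Gamma^0_k(f)$ and $\Gamma^1_k(f,m;g_0)$ by the median of its U-statistics over the blocks, as in the median-of-means method of [18].
3. Accept exactly when some null pair $(\tilde f,\tilde g)$ satisfies $\|u(\tilde f,\tilde g)-\hat u\|_2<\sigma^2$ and has all its values $\Gamma^0_k(\tilde f)$ and $\Gamma^1_k(\tilde f,\tilde g;g_0)$ at distance less than $\sigma$ from these estimates.

For fixed $\sigma$, all these functionals are $L^2$-continuous in the pair. Restricting to a countable dense set of null pairs therefore makes the test measurable.

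**Theorem 3.** Assume (2) and (C1)-(C3). For every $B\ge1$ and $\alpha\in(0,1/2)$,

$$\lim_{\rho\to0}\frac{\log n_B(\rho)}{S(\rho)}=\frac12 .$$

Moreover, if $n\ge e^{(1/2+\epsilon)S(\sigma)}$, then both error probabilities of the test in Definition 2, for $\tau=0$ against $\tau\ge(1+\epsilon)\sigma$, tend to zero uniformly as $\sigma\to0$.

The lower bound already holds for $f=1$ and a null law under which $Y$ is independent of $W$. Thus neither the unknown density nor the unknown regression on $Z$ changes the threshold.

## 4. Examples

Let $\rho_n=\inf\{\rho:n_B(\rho)\le n\}$ be the minimax separation radius. If $\lambda_j\sim cj^{-a}$, then (4) is asymptotic to a Riemann sum, and Theorem 3 gives

$$\rho_n\sim\sqrt c\left(\frac{I_a}{2\log n}\right)^{a/2},\qquad I_a=\int_0^\infty s(v^{-a})\,dv .$$

For $a=2$, the substitution $v=2\sinh(\beta/2)$ and an integration by parts yield

$$I_2=\int_0^\infty\frac{\beta\,d\beta}{2\sinh(\beta/2)}=\frac{\pi^2}2 .$$

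**Example 1.** Let $\mu_Z$ be Wiener measure on $L^2[0,1]$, and let $X$ be finite-dimensional or binary. Then $\lambda_j\sim(\pi j)^{-2}$, so

$$\rho_n\sim\frac{\pi}{4\log n}.$$

In the binary case, the propensity $\Pr(X=1\mid Z)$ may be any measurable function with values in a fixed compact subset of $(0,1)$.

**Example 2.** Keep $\mu_Z$, and let $\mu_X$ be the law of a centered Ornstein-Uhlenbeck process with diffusion coefficient $\kappa$. Covariates of these two kinds are used in the simulations of [1]. The eigenvalues of $\mu_X$ are asymptotic to $\kappa^2(\pi j)^{-2}$. Entropies add, so $\rho_n\sim\pi(1+\kappa)/(4\log n)$.

**Example 3.** A fixed bandwidth, such as the population median distance, loses in the rate. Let $B=1$, let $X$ be Gaussian, and let $K$ be a fixed Gaussian kernel with $I-P$ applied in both arguments. Take $m=2\rho\sin(x_1/(2\rho))\,y_0$, where $x_1$ is a principal component of $X$ and $\|y_0\|=1$. Then $\tau\sim\sqrt2\rho$, while Gaussian integration gives $(K,\psi_m)\le Ce^{-c/\rho^2}$. If $\rho$ is a small multiple of $(\log n)^{-1/2}$, then $n(K,\psi_m)\to0$. By (10) below, the test of Lemma 1 has power at most $\alpha+o(1)$.

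**Example 4.** The infinite dimension of the response matters. For real $Y$, the Hermite coefficients of $m$ satisfy $\sum_{\mathbf k}(\sum_jk_j/\lambda_j)m_{\mathbf k}^2\le1$. By (7) below with $\theta=T^{-a}$, there are $e^{O(T)}$ indices with $\sum_jk_j/\lambda_j\le T^{a+1}$. Their span approximates $m$ within $T^{-(a+1)/2}$. For $B=1$, apply Lemma 1 to the projection onto the image of this span under $I-P$, with $T$ a small multiple of $\log n$. In Example 1, this detects signals of order $(\log n)^{-3/2}$.

## 5. Conclusion

For Hilbert-valued responses, the optimal kernel under a known design is the least-norm Gram kernel of an alternative. Under a Gaussian reference law, the detection threshold is determined by the entropy of the Gaussian kernel whose bandwidth equals the signal size. The same threshold holds for an unknown design density with no smoothness.

The test in Definition 2 establishes attainability and is not computationally practical. It uses the reference law, the bound $B$ and the Lipschitz constant. The proof of Theorem 2 uses compactness, so it gives no rate for the convergence in Theorem 3. An efficient adaptive version and the case of exponentially decaying eigenvalues are not settled here.

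## Appendix

### Appendix A1. The Gaussian Kernel and Auxiliary Lemmas

Let $t=N(N+1)$ and $\beta=\log(1+1/N)$. Differentiation gives

$$s'(t)=\frac{\beta}{2N+1},\qquad ts'(t)=\frac{\beta}{2\sinh\beta}\le\frac12 .$$

Thus $s$ is concave and $s(0+)=0$. It follows that $d_jt_j\le s(t_j)$, and that $S(\sigma)\le S(c\sigma)\le c^{-2}S(\sigma)$ for $0<c\le1$. With $J=\sigma^{-2/a}$, condition (C2) gives $t_j\asymp(J/j)^a$ and $A\asymp S\asymp J$.

Under $N(0,1)$, the kernel $e^{-t(\xi-\xi')^2/2}$ has the complete eigensystem

$$p_k=\frac{e^{-\beta k}}{N+1},\qquad e_k(\xi)\propto He_k(\sqrt{2N+1}\,\xi)\,e^{-N\xi^2/2},\qquad k\ge0, \tag{6}$$

where $He_k$ is the probabilists' Hermite polynomial ([19], Section 4.3.1). The law $(p_k)$ is geometric. Under it, $-\log p_k$ has mean $s(t)$ and variance $\beta^2t$. The Hermite equation gives $(-\partial^2+\xi\partial+t\xi^2)e_k=\{(2N+1)k+N\}e_k$. Hence

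$$s'(t)\{-\partial^2+\xi\partial+t(\xi^2-1)\}e_k=\{-\log p_k-s(t)+ts'(t)\}e_k .$$

We also use the following bound on the number of finitely supported multi-indices, valid for $c_j>0$ and $\theta>0$:

$$\log\#\Big\{\mathbf k:\sum_jc_jk_j\le x\Big\}\le\theta x-\sum_j\log(1-e^{-\theta c_j}). \tag{7}$$

In the rest of this subsection we work on either $\Omega_i$ and drop the index $i$. All functions are sequences indexed by $\sigma\to0$, and "bounded" means uniformly bounded. Let $(U^\theta)_{\theta\ge0}$ be the stationary reversible process with transition operators $R^\theta$, and write $U=U^0$. Given $U$, each moving coordinate of $U^\theta$ is normal with mean $e^{-\theta d_j/A}\xi_j$ and variance $1-e^{-2\theta d_j/A}$. In particular, $R^\theta$ does not increase Lipschitz constants.

For an $L^2$-bounded sequence of Hilbert-valued functions, put

$$\omega(v)=\lim_{T\to\infty}\limsup_{\sigma\to0}\|(\|v\|-T)_+\|_2=\inf_{b\text{ bounded}}\ \limsup_{\sigma\to0}\|v-b\|_2 .$$

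This is a seminorm, and it is monotone under pointwise domination of norms. We use four terms.

- A sequence $v$ is *tame* if $\omega(v)=0$.
- It is *regular* if its Lipschitz constant is $O(1/\sigma)$.
- A *weight* is a real, bounded, regular sequence.
- A real bounded sequence $\chi$ is *slow* if $E|\chi(U)-\chi(U^\theta)|^2\to0$ for every $\theta$.

**Lemma A1.** Let $F$ be continuous on $[0,1]$.

a) $\omega(F(R)v)\le\|F\|_\infty\,\omega(v)$.

b) Every weight is slow. If $\chi$ is slow and $v$ is tame, then $\|F(R)(\chi v)-\chi F(R)v\|_2\to0$.

c) If $v_1,v_2$ are bounded and regular, then $\varphi_k=\langle v_1,R^kv_2\rangle$ is a weight for each $k\ge0$, and
$$E|\langle v_1(U),v_2(U^k)\rangle-\varphi_k(U)|^2\to0 .$$

d) The variable $\|U-U^\theta\|^2/(2\sigma^2)$ has mean at most $\theta$ and variance at most $\theta^2/A$. In particular, $(I-R^\theta)m/\sigma$ is tame for every sequence $m$ in $\mathcal M$.

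e) If $F\in\mathcal C$ and $v$ is tame, then $\|K_Fv-F(R)v\|_2\to0$, where $K_F$ acts on the moving coordinates.

**Proof.** a) A polynomial in $R$ maps bounded sequences to bounded sequences. Approximate $F$ uniformly by polynomials and use the spectral theorem.

b) If $\chi$ is real and $(C/\sigma)$-Lipschitz, then

$$E|\chi(U)-\chi(U^\theta)|^2\le\frac{2\theta}A\sum_{j\text{ moving}}d_j\|\partial_j\chi\|_2^2\le\frac{2\theta C^2}{A}\sup_jd_jt_j\le\frac{\theta C^2}A .$$

For bounded $v$, we have $\|R^k(\chi v)-\chi R^kv\|_2^2\le\|v\|_\infty^2E|\chi(U)-\chi(U^k)|^2$. Approximate $F$ by polynomials and a tame $v$ by bounded sequences.

c) The function $\varphi_k$ is an inner product of bounded regular functions. Given $U$, the vector $U^k$ is Gaussian with covariance eigenvalues at most $2k\lambda_jd_j/A\le k\sigma^2/A$. By the Gaussian Poincaré inequality, the conditional variance of $\langle v_1(U),v_2(U^k)\rangle$ is $O(1/A)$.

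d) The variable is a sum of independent multiples of $\chi^2_1$ variables, with means at most $\theta d_jt_j/A\le\theta/(2A)$. This gives both moment bounds. By Jensen's inequality, $(I-R^\theta)m/\sigma$ is bounded in $L^4$, and so it is tame.

e) The operator $F(R)$ annihilates each Hermite component that involves a moving coordinate with $d_j\ge A$. Both operators therefore integrate out those coordinates, and we may discard them. Then $H=\mathcal L+V$ with $V=\sum d_jt_j(\xi_j^2-1)$. We have $V\ge-A$ and $\|V\|_2^2\le A$. The Feynman-Kac formula reads

$$e^{-kH/A}v(U)=E\Big[\exp\Big\{-A^{-1}\int_0^kV(U^\theta)\,d\theta\Big\}v(U^k)\ \Big|\ U\Big].$$

It gives $\|e^{-kH/A}v-R^kv\|_2\le ke^k\|v\|_\infty A^{-1/2}$. The spectrum of $e^{-H/A}$ lies in $[0,e]$. Approximate $F(\min\{1,\cdot\})$ by polynomials on that interval, and $v$ by bounded sequences. □

The next lemma removes the unknown density. The limiting measures in its proof are modeled on the defect measures of [20].

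**Lemma A2.** Let $f_1,f_2,\tilde f_1,\tilde f_2$ take values in $[B^{-1},B]$, and let $v_1,v_2,\tilde v_1,\tilde v_2$ be regular and tame. Suppose that for every weight $\chi$ and every $F\in\mathcal C$,

$$\begin{aligned}(\chi f_1,F(R)f_2)-(\chi\tilde f_1,F(R)\tilde f_2)&\to0,\\ (\chi f_1v_1,F(R)[f_2v_2])-(\chi\tilde f_1\tilde v_1,F(R)[\tilde f_2\tilde v_2])&\to0.\end{aligned} \tag{8}$$

Then $(v_1,F(R)v_2)-(\tilde v_1,F(R)\tilde v_2)\to0$ for every $F\in\mathcal C$.

**Proof.** It suffices to prove the conclusion along a further subsequence of any given subsequence.

*Step 1: limiting measures.* Let $v^T$ be the pointwise projection of $v$ onto the ball of radius $T$. Collect the weights

$$\varphi_{k,T}=\langle v_1^T,R^kv_2^T\rangle,\qquad\tilde\varphi_{k,T}=\langle\tilde v_1^T,R^k\tilde v_2^T\rangle\qquad(k\ge0,\ T\ge1\text{ integers})$$

into a map $\Theta$ with values in a fixed countable product $\mathcal T$ of compact intervals. For $\phi\in C(\mathcal T)$, the sequence $\phi(\Theta)$ is a uniform limit of weights, by the Stone-Weierstrass theorem. It is therefore slow, and (8) holds with $\chi=\phi(\Theta)$.

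Pass to a subsequence along which the law of $\Theta$ converges weakly to a law $\nu$. For a tame $v$, separability lets us also assume that $(\phi(\Theta)v,F(R)v)$ converges for all $\phi\in C(\mathcal T)$ and $F\in C[0,1]$. If $\phi,F\ge0$, the limit is nonnegative, by Lemma A1 b) applied to $\sqrt\phi(\Theta)$. A positive bilinear form on $C(\mathcal T)\times C[0,1]$ is integration against a finite measure on the product ([21], Chapter 2, Section 1).

The first marginal of this measure is absolutely continuous with respect to $\nu$. Indeed, by tameness its integral of any $\phi\geq0$ is at most $T^2\int\phi\,d\nu+\eta_T\|\phi\|_\infty$, with $\eta_T\to0$. By Lemma A1 b), the form $(\phi(\Theta)v,F(R)v')$ is asymptotically symmetric in tame $v,v'$. Polarization and disintegration now give finite signed measures $\Lambda^y_{v,v'}$ on $[0,1]$ such that

$$\lim\,(\phi(\Theta)v,F(R)v')=\int\phi(y)\Big(\int F\,d\Lambda^y_{v,v'}\Big)\nu(dy).$$

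Write $\Lambda_f^y$, $\Lambda_v^y$ and $\Lambda_{fv}^y$ for the measures of the pairs $(f_1,f_2)$, $(v_1,v_2)$ and $(f_1v_1,f_2v_2)$. Define their versions with tildes in the same way.

*Step 2: factorization.* Let $c_k(y)$ be the $k$th moment of $\Lambda_f^y$. Since $B^{-2}\le f_1R^kf_2\le B^2$, we have $B^{-2}\le c_k(y)\le B^2$ almost everywhere. Letting $k\to\infty$ gives

$$\Lambda_f^y(\{1\})\ge B^{-2}. \tag{9}$$

By Lemma A1 c),

$$(\phi(\Theta)f_1v_1^T,R^k[f_2v_2^T])=(\phi(\Theta)\varphi_{k,T}f_1,R^kf_2)+o(1)\to\int\phi(y)\,y_{k,T}\,c_k(y)\,\nu(dy),$$

where $y_{k,T}$ is the coordinate of $y$ corresponding to $\varphi_{k,T}$. Likewise, $(\phi(\Theta)v_1^T,R^kv_2^T)\to\int\phi(y)\,y_{k,T}\,\nu(dy)$. Removing the truncation changes these limits by at most $\eta'_T\|\phi\|_\infty$, with $\eta'_T\to0$.

Hence, as $T\to\infty$, the functions $y_{k,T}$ and $y_{k,T}c_k(y)$ converge in $L^1(\nu)$ to the $k$th moments of $\Lambda_v^y$ and $\Lambda^y_{fv}$, respectively. Moments determine a finite signed measure on $[0,1]$. Thus, almost everywhere,

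$$\Lambda^y_{fv}=\Lambda^y_f\ast\Lambda^y_v,$$

where $\ast$ denotes the image of the product measure under multiplication. The same identity holds with tildes.

*Step 3: cancellation.* By (8), we have $\Lambda_f^y=\tilde\Lambda_f^y$ and $\Lambda_{fv}^y=\tilde\Lambda_{fv}^y$ on $(e^{-1},1]$ for almost every $y$. The restriction of a product $\ast$ to this interval depends only on the restrictions of its factors. So $\Lambda_f^y\ast\Delta$ vanishes there, where $\Delta$ is the restriction of $\Lambda_v^y-\tilde\Lambda_v^y$.

Suppose that $\Delta\ne0$, and let $\zeta_0>e^{-1}$ be the largest point of its support. Choose $b<1$ such that $b\zeta_0>e^{-1}$ and $|\Lambda_f^y|((b,1))<B^{-2}$. By (9), the total variation of $\Lambda_f^y\ast\Delta$ on $(b\zeta_0,\zeta_0]$ is at least

$$\{B^{-2}-|\Lambda_f^y|((b,1))\}\ |\Delta|((b\zeta_0,\zeta_0])>0 .$$

This is a contradiction. Thus $\Delta=0$, and integration over $y$ proves the lemma. □

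The last lemma bounds the part of $m$ that lies outside the observed spectral interval. The bound holds at most points, so it survives a change of density with no loss in the constant.

**Lemma A3.** Let $b>0$, and let $Q:[0,1]\to[0,1]$ be continuous and vanish on $[e^{-b},1]$. For every sequence $m$ in $\mathcal M$, the sequence $v=Q(R_1)m/\sigma$ satisfies $\|(\|v\|-b^{-1/2})_+\|_2\to0$.

**Proof.** Put $Q_\theta(\zeta)=Q(\zeta)/(1-\zeta^\theta)$, which is continuous. Then $v=Q_\theta(R)(I-R^\theta)m/\sigma$ is tame, by Lemma A1 a) and d). Approximating $Q_1$ by polynomials shows that $v$ is an $L^2$ limit, uniformly in $\sigma$, of regular sequences. Fix $c>b^{-1/2}$. It follows that $\chi=\min\{1,(\|v\|-c)_+\}$ is slow.

Put $y=Q_\theta(R)(\chi v)$, which is tame, and $\Delta=\{m(U)-m(U^\theta)\}/\sigma$. Lemma A1 b), reversibility, and the slowness of $\chi$ give

$$\|\chi v\|_2^2=(\chi y,(I-R^\theta)m/\sigma)+o(1)=\tfrac12E\,\chi(U)\langle y(U)-y(U^\theta),\Delta\rangle+o(1).$$

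By the spectral theorem,

$$\tfrac12E\|y(U)-y(U^\theta)\|^2=(y,(I-R^\theta)y)\le\frac{\|\chi v\|_2^2}{1-e^{-\theta b}} .$$

Since $m$ is 1-Lipschitz, Lemma A1 d) gives $\tfrac12E\chi(U)^2\|\Delta\|^2\le\theta\|\chi\|_2^2+o(1)$. The Cauchy-Schwarz inequality now yields

$$c\|\chi\|_2\le\|\chi v\|_2\le\Big(\frac{\theta}{1-e^{-\theta b}}\Big)^{1/2}\|\chi\|_2+o(1).$$

For small $\theta$, the coefficient on the right is less than $c$. Hence $\|\chi\|_2\to0$, and tameness gives $\|(\|v\|-c)_+\|_2\to0$. Let $c$ decrease to $b^{-1/2}$. □

### Appendix A2. Proofs of the Main Results

**Proof of Lemma 1.** Put $\vartheta=(K,\psi_m)=(m,Km)$. The first Hoeffding projection $\langle Y,(Km)(W)\rangle$ has second moment at most $2\|Km\|_2^2\le2\|K\|_2\vartheta$. The kernel of the U-statistic has second moment at most $4\|K\|_2^2$. Hence

$$\mathrm{Var}\,T_n(K)\le8\|K\|_2\vartheta/n+16\|K\|_2^2/n^2. \tag{10}$$

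Chebyshev's inequality gives the level. If $x=n\vartheta/\|K\|_2\ge64/\alpha$, the critical value is at most $\vartheta/2$. The type II error is then at most $32/x+64/x^2\le\alpha$. □

**Proof of Theorem 1.** a) Identify $\mathcal Y\oplus\mathcal Y$ with $\mathcal Y$. For $m_1,m_2\in\mathcal M$ and $0\le b\le1$, the map $m=(\sqrt b\,m_1,\sqrt{1-b}\,m_2)$ lies in $\mathcal M$. Both $\psi_m$ and $\tau(m)^2$ are the corresponding convex combinations, so $\Psi_\rho$ is convex. Each $\psi_m$ is admissible, and admissibility passes to limits.

By tightness of $\mu$, some finite-dimensional space of step functions approximates every $m\in\mathcal M$ within $\rho/2$. Let $K$ be the kernel of the projection onto the image of this space under $I-P$. Then $(K,\psi)\ge3\rho^2/4$ on $\Psi_\rho$, so $h(\rho)>0$. Finally, the least-norm property gives $(K_\rho,\psi)\ge h(\rho)^2$ on $\Psi_\rho$, and Lemma 1 applies.

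b) Write $h=h(\rho)$, and let $n\ge1$ be at most the right side of (3). Since $h,\rho\le1$, for small $c$ this implies $h\le\rho^2$ and $n\le1/h$. For a map $v$, put $C_v=E\,v(W)\otimes v(W)$, so that $\|C_v\|_{HS}^2=E\langle v(W),v(W')\rangle^2$.

*Step 1: a map with a small Gram kernel.* Choose $m\in\mathcal M$ with $\tau(m)\ge\rho$ and $\|\psi_m\|_2\le2h$. Let $\Pi$ be the metric projection onto $\mathfrak B$, and put $m_1=m\circ\Pi$. Then $\|m-m_1\|_2\le\epsilon\rho$.

Let $Q$ project onto the leading $D=\lfloor\epsilon^4\rho^4/(4h^2)\rfloor$ eigenvectors of $C_{m_1}$. Since $\mathrm{tr}\,C_{m_1}\le1$,

$$\|C_{(I-Q)m_1}\|_{HS}^2\le\frac1{D+1},\qquad\tau(Qm)^2=\mathrm{tr}(QC_r)\le2h\sqrt D\le\epsilon^2\rho^2 .$$

Thus $\tau((I-Q)m_1)\ge(1-2\epsilon)\rho$. Keep finitely many of the remaining eigenvectors and multiply by $1-\epsilon$. This gives a map $\Phi=\Phi\circ\Pi$ into a Euclidean space, with norm and Lipschitz constant at most $1-\epsilon$, such that

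$$\tau(\Phi)\ge(1-3\epsilon)\rho,\qquad\|C_\Phi\|_{HS}\le2h/(\epsilon\rho)^2 .$$

*Step 2: a prior on $\mathcal M$.* For a small $c_1>0$, put $\eta=c_1h/(pL)$ and $q=\lceil12\epsilon^{-2}p\log(3L/\eta)\rceil$. Let $G$ be a matrix with $q$ rows and independent $N(0,1/q)$ entries, and view $\mathbb R^q$ as a subspace of $\mathcal Y$.

Take an $\eta$-net of $\mathfrak B$ with at most $(3L/\eta)^p$ points. The matrix $G$ expands a given vector by a factor above $1+\epsilon$ with probability at most $e^{-q\epsilon^2/2}$. So, with probability at least $1-\eta^4$, the map $G\Phi$ is 1-Lipschitz and bounded by one on the net.

Kirszbraun's theorem extends a Lipschitz map from a subset of a Hilbert space into a Hilbert space without changing its constant. On the event above, we extend, clip and compose with $\Pi$ to obtain a member of $\mathcal M$. At $w$, it differs from $G\Phi(w)$ by at most $\eta+\|G(\Phi(w)-\Phi(w_0))\|$, where $w_0$ is the net point nearest to $\Pi w$. Off the event, we use the zero map.

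It follows that the squared $L^2$ distance from $G\Phi$ to the $\mathbb R^q$-valued members of $\mathcal M$ has mean at most $6\eta^2$. Selecting from a countable dense subset gives a measurable $m_G\in\mathcal M$ with $E\|m_G-G\Phi\|_2^2\le9\eta^2$.

The variable $\tau(G\Phi)^2$ has mean $\tau(\Phi)^2$ and variance at most $2\tau(\Phi)^4/q$. Hence

$$\Pr\{\tau(m_G)<(1-5\epsilon)\rho\}\le\frac2{q\epsilon^2}+\frac{9\eta^2}{\epsilon^2\rho^2},$$

which is arbitrarily small when $c_1$ is small.

*Step 3: indistinguishability.* Given $G$ and $W$, let $Y$ be normal with mean $m_G(W)$ and covariance $(1-\|\Phi(W)\|^2)I_q/q$. This law satisfies (2). By Pinsker's inequality, replacing $m_G$ by $G\Phi$ changes the mixture law of the sample by at most $2\eta\sqrt{nq/\epsilon}$ in total variation. Since $n\le1/h$, we have $\eta^2nq\le C_\epsilon c_1$.

After this replacement, condition on the covariates and integrate over $G$. The $q$ columns of the response matrix are then independent $N(0,(I_n+M)/q)$ vectors. Here $M$ has zero diagonal and off-diagonal entries $\langle\Phi(W_i),\Phi(W_j)\rangle$. The case $M=0$ is a null law, with $Y$ independent of $W$.

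If $\|M\|_{HS}\le1/2$, the Kullback-Leibler divergence from that null law is at most $q\|M\|_{HS}^2/2$. So in every case the conditional total variation distance is at most $2\sqrt q\|M\|_{HS}$. Its mean is at most $4n\sqrt q\,h/(\epsilon\rho)^2$.

Since $q\le C(c_1,\epsilon)\,p\log(2pL/h)$, choosing $c_1$ and then $c$ small makes the sum of all these errors less than $1-2\alpha$. No test can then have both error probabilities at most $\alpha$. □

**Proof of Lemma 2.** a) Let $S'$ and $A'$ be the sums defining $S$ and $A$, restricted to the coordinates in $H_i$. By (6) and the identity after it, $\mathrm{tr}\,e^{-H_i}=e^{S'-A'}\le e^{S-A}$. So $H_i$ has at most $e^S$ eigenvalues below $A$. A binary $X$ at most doubles the rank.

b) The eigenvalues of $R_1$ are $\exp(-\sum_jd_jk_j/A)$. Comparing the behavior at zero and infinity shows that $s'(t)\ge c\log(1+1/t)$. By (7), the logarithm of the number of eigenvalues above $e^{-\delta}$ is at most

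$$\log2+\theta\delta A-J\int_0^\infty\log\{1-(1+c'v^a)^{-c\theta}\}\,dv .$$

The integral tends to zero as $\theta\to\infty$. Choose $\theta$ large and then $\delta$ small.

c) In the binary case, treat each value of the discrete coordinates separately. The Hermite coefficients of a real $(\ell/\sigma)$-Lipschitz function $\chi$ satisfy

$$\sum_{\mathbf k}\Big(\sum_jk_j/t_j\Big)\chi_{\mathbf k}^2=\sigma^2E\|\nabla\chi\|^2\le\ell^2 .$$

Keeping the indices with $\sum_jk_j/t_j\le16\ell^4$ leaves an error of at most $1/(4\ell)$. Each $\lambda_j$ occurs at most twice on $\Omega_i$. By (7) with $\theta=\sqrt J$, the number $D_1$ of these indices satisfies

$$\log D_1\le16\ell^4\sqrt J+CJ^{1-1/(2a)}=o(S).$$

A volume bound gives a net with $\log|\mathcal N_i|\le CD_1\log(12\ell)$. □

**Proof of Theorem 2.** Take any sequence of configurations satisfying the assumptions, with $\sigma\to0$. It suffices to show that $\limsup\tau/\sigma\le1$.

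*Step 1: the residuals are tame.* Put $v_0=\{m-u(f,m)\}/\sigma$. Clipping is 1-Lipschitz and fixes $m$, so (5) gives the pointwise bound

$$\|v_0\|\le\big\|(I-F_0(R_1))m/\sigma+F_0(R_1)[(1-f/B)v_0]\big\| .$$

The function $(1-F_0(\zeta))/(1-\zeta)$ is continuous. By Lemma A1 a) and d), the first term on the right is tame. Since $0\le1-f/B\le1-B^{-2}$, we first obtain $\|v_0\|_2=O(1)$, and then $\omega(v_0)\le(1-B^{-2})\omega(v_0)$. Thus $v_0$ is tame.

The same argument applies to the two null pairs. Since the pilots are within $2\sigma^2$ of one another, the sequences

$$v=(m-g_0)/\sigma,\qquad\tilde v=(\tilde g-g_0)/\sigma$$

are tame. They are also regular.

*Step 2: removal of the densities.* On $\Omega_1$, take $f_1=f_2=f$ and $v_1=v_2=v$. On $\Omega_2$, take

$$f_1=f(x,z),\quad f_2=f(x',z),\quad v_1=v(x,z),\quad v_2=v(x',z).$$

Define the versions with tildes likewise. On either space, the kernel $k$ built from $\chi$ and $F$ satisfies

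$$\Gamma_k^0(f)=(\chi f_1,K_Ff_2),\qquad\Gamma_k^1(f,m;g_0)=(\chi f_1v_1,K_F[f_2v_2]).$$

Lemma A1 e) allows us to replace $K_F$ by $F(R)$. Every weight bounded by one is eventually within $1/\ell$ of $\mathcal N_i$ in $L^2$. By tameness, replacing it by that net point costs $o(1)$. The $F_j$ are dense in the unit ball of $\mathcal C$, and $\ell\to\infty$. Hence (8) holds on both spaces.

For $F\in\mathcal C$, Lemma A2 on $\Omega_1$ and on $\Omega_2$ gives, respectively,

$$(v,F(R_1)v)-(\tilde v,F(R_1)\tilde v)\to0,\qquad(Pv,F(R_1)Pv)-(P\tilde v,F(R_1)P\tilde v)\to0 .$$

Now $P\tilde v=\tilde v$ and $(I-P)v=(I-P)m/\sigma$, and $P$ commutes with $R_1$. Subtracting the two relations, with $F^2$ in place of $F$, yields

$$\|F(R_1)(I-P)m\|_2=o(\sigma)\qquad\text{for all }F\in\mathcal C. \tag{11}$$

*Step 3: the bound on $\tau$.* Fix $b\in(0,1)$. Take $Q$ as in Lemma A3 with $Q=1$ on $[0,e^{-1}]$, and put $F=1-Q\in\mathcal C$. The map $F(R_1)Pm$ depends only on $z$. By Lemma A3 and (11),

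$$\tau\le\|m-F(R_1)Pm\|_{L^2(f\mu)}\le\|Q(R_1)m\|_{L^2(f\mu)}+\sqrt B\,\|F(R_1)(I-P)m\|_2\le\sigma b^{-1/2}+o(\sigma).$$

Letting $b$ increase to one completes the proof. □

**Proof of Theorem 3.** *Upper bound.* Let $n\ge e^{(1/2+\epsilon)S}$, and let $K_0$ be the kernel of $F_0(R_1)$. If $\|v\|\le1$ pointwise, then $K_0(\cdot,W)(Y-v(W))$ is an unbiased estimator of $F_0(R_1)[f(m-v)]$. By Lemma 2 b), its mean squared $L^2$ norm is at most $6Be^{S/4}$. The map (5) has contraction factor $1-B^{-2}$, so

$$E\|\hat u-u(f,m)\|_2\le(1-B^{-2})^{\ell^2}+C\ell e^{S/8}n^{-1/2}=o(\sigma^2).$$

Condition on the first half of the sample. Each $k\in\mathcal K$ defines an operator of norm at most one on $L^2(\mu)$. For kernels of the second kind, this follows by writing the bilinear form as an inner product on $\Omega_2$. By Lemma 2 a), we also have $\|k\|_2^2\le2e^S$.

The blocks in the second half have size $n_0\ge ce^{(1+\epsilon)S/2}$. By the Hoeffding decomposition, each block U-statistic has variance at most

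$$C\sigma^{-4}(n_0^{-1}+e^Sn_0^{-2})\le C\sigma^{-4}e^{-\epsilon S}=o(\sigma^2).$$

By the inequalities of Chebyshev and Hoeffding, each median errs by $\sigma$ or more with probability at most $\exp(-e^{\epsilon S/2}/8)$. Lemma 2 c) gives $\log|\mathcal K|\le e^{o(S)}$. So, with probability tending to one uniformly over the model, $\hat u$ and all the medians are within their tolerances of the true values.

On this event, a true null pair qualifies in steps 1 and 3 of Definition 2, and the test accepts. Conversely, if the test accepts on this event, Theorem 2 gives $\tau\le(1+\epsilon/2)\sigma$. This proves the second assertion of the theorem. Taking $\sigma=\rho/(1+\epsilon)$ gives

$$\limsup_{\rho\to0}\frac{\log n_B(\rho)}{S(\rho)}\le\Big(\frac12+\epsilon\Big)(1+\epsilon)^2 .$$

*Lower bound.* Since $n_B\ge n_1$, we may take $f=1$. Fix a small $\epsilon>0$. Keep finitely many Gaussian coordinates whose terms in (4) sum to at least $S-1$. If $X$ is Gaussian, include a fixed coordinate $j_0$ of $X$ among them.

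Let $\Phi$ be a $\mathcal Y$-valued feature map of the Gaussian kernel with bandwidth $\sigma$ in these coordinates. It has norm one. It is $(1/\sigma)$-Lipschitz, because $2(1-e^{-x/2})\le x$.

The eigenvalues of $C_\Phi$ are products of those in (6), and they form a probability distribution. Under this distribution, minus the logarithm of the eigenvalue has mean $S+O(1)$ and variance at most $\sum_j\beta_j^2t_j=O(S)$. Let $Q$ project onto the eigenvectors with eigenvalue at most $e^{-(1-\epsilon)S}$. Chebyshev's inequality gives $\|Q\Phi\|_2\to1$, and

$$\|C_{Q\Phi}\|_{HS}\le e^{-(1-\epsilon)S/2}.$$

If $X$ is Gaussian, put $m=\sigma Q\Phi$. Here $\|P\Phi\|_2^2\le(1+2t_{j_0})^{-1/2}\to0$. If $X$ is binary, put $m(x,z)=x\sigma Q\Phi(z)$, and extend it to $\mathcal W$ by Kirszbraun's theorem and clipping. Here $Pm=0$.

In both cases $m\in\mathcal M$ and $\tau(m)\sim\sigma$. Since $0\le C_r\le C_m$, we have $\|\psi_m\|_2\le\|C_m\|_{HS}$. For small $\sigma$, it follows that

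$$h((1-\epsilon)\sigma)\le e^{-(1-\epsilon)S/2}.$$

By (C2), Theorem 1 b) applies with $p$ and $L$ polynomial in $1/\sigma$. Since $\log(1/\sigma)=o(S)$, it gives, for $\rho=(1-5\epsilon)(1-\epsilon)\sigma$ and small $\sigma$,

$$\log n_1(\rho)\ge\tfrac12(1-2\epsilon)S(\sigma)\ge\tfrac12(1-2\epsilon)(1-6\epsilon)^2S(\rho).$$

Letting $\epsilon\to0$ in the two bounds proves the theorem. □
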